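\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 9in}]{geometry}
\usepackage{amsmath,amsfonts,amssymb,mathtools,amsthm,enumitem}

\newcommand{\cube}[1]{\mathbb{F}_2^{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\Rate}{\mathcal{R}}
\newcommand{\spn}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\title{The Rate vs.\ Distance Problem for Subcodes:\\
Generalized Weights and Column Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LP hierarchies for binary linear codes count $\ell$-dimensional subcodes. We ask which subcodes a binary linear code of given rate must contain, as its length $n$ tends to infinity. If the $\ell$-th generalized Hamming weight is at least $(1-2^{-\ell})(1-\ve)n$, with $\ve<1/2$, we prove that the rate is $O(\ve^2\log(1/\ve)+2^\ell\ve^2)$, with an absolute constant. Iterating the first LP bound gives only $O(2^\ell\ve^2\log(1/\ve))$. When subcodes are measured by the entropy of their columns, we prove that the Gilbert--Varshamov bound at rate $R$ is tight up to a factor $1+o(1)$, provided that $\ell/\log\log(4/R)\to\infty$. We also prove a version of the first LP bound that makes all words of a subcode light at once. These results do not improve the known bounds on the minimum distance, which is the case $\ell=1$.
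\end{abstract}

\section{Introduction}

How large can a binary linear code be if none of its $\ell$-dimensional subcodes has small support? The smallest support size of such a subcode of $C\subset\cube n$ is the {\em $\ell$-th generalized Hamming weight} $d_\ell(C)$ \cite{wei}. It governs the use of $C$ on the wire-tap channel of type II, and its list decoding from erasures with lists of size $2^{\ell-1}$ \cite{gur}. A typical $\ell$-dimensional subspace of $\cube n$ has support of size about $(1-2^{-\ell})n$, so we define
\[
 \Rate_\ell(\ve)\coloneqq\limsup_{n\to\infty}\ \max\Big\{\frac{\dim C}{n}\ :\ C\subset\cube n\text{ linear},\ d_\ell(C)\ge(1-2^{-\ell})(1-\ve)n\Big\}.
\]

The case $\ell=1$ is the rate vs.\ distance problem for linear codes, at relative distance $(1-\ve)/2$. The Gilbert--Varshamov (GV) bound gives $\Rate_1(\ve)=\Omega(\ve^2)$. The first LP bound \cite{mrrw} gives
\[
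 \Rate_1(\ve)\le M(\ve)\coloneqq H\Big(\frac{1-\sqrt{1-\ve^2}}2\Big)=\Big(\frac12+o(1)\Big)\ve^2\log\frac1\ve\qquad(\ve\to0),
\]
where $H$ denotes entropy and $\log$ is to base 2. This bound was improved in 2026 \cite{openai,ag}, and Salmon \cite{salmon} found the exact exponent of Delsarte's LP. The leading term as $\ve\to0$ is unchanged, as it must be for any solution of that LP \cite{ns05}.

The hierarchies of \cite{cjj,ll1} try to exploit linearity by treating $\ell$ codewords together with all their sums. Loyfer and Linial \cite{ll2} attach an operator $A^u$ to each such sum. They observe that the tensor power of the classical solution handles the $\ell$ chosen words but fails on the other sums, and they call for a better understanding of the whole family $\{A^u\}$. Coregliano et al.\ \cite{cjjll} later built dual solutions for balanced codes, for which it suffices to control a basis. Here we take up the question left behind: how much of a subcode can be forced to be light?

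Generalized weights are the classical way to measure this. Bounds of Plotkin, Hamming and Elias type for $d_\ell$ appear in \cite{clz,tv}. At low rates it is better to iterate the first LP bound: take a light word, restrict the code to the zeros of that word, and repeat. For fixed $\ell$ and $\ve\to0$, this standard recursion gives
\begin{equation}\label{eq:residual}
 \Rate_\ell(\ve)\le\big((\sqrt2-1)^2(2^{\ell/2}+1)^2+o(1)\big)M(\ve).
\end{equation}
The work closest to ours is by Ashikhmin, Barg and Litsyn \cite{abl}, who bound generalized weights through lower bounds on the distance distribution. For $\ell=2$, their bound on decoding into lists of size two \cite{abl2} implies $\Rate_2(\ve)\le(1+o(1))M(\ve)$. For large $\ell$ we know of no earlier bound in which the coefficient of $M(\ve)$ is $o(2^\ell)$.

A second measure comes from the theory of random linear codes \cite{mrrsw}. Let $Q_V$ be the empirical distribution of the columns of a generator matrix of a subcode $V$. These distributions index the variables of the symmetrized hierarchies. Define the {\em deficiency} of $V$ by
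\[
 \Delta(V)\coloneqq\dim V-H(Q_V).
\]
The GV argument gives codes of rate $R$ whose $\ell$-dimensional subcodes all have $\Delta\le\ell R+o(1)$. For $\ell=1$, it is a well-known open problem whether this is optimal: it is the GV bound for balanced linear codes. An elementary argument shows that it is nearly optimal when $\ell\gg\log(e/R)$.

\subsection{Our Contribution}

All codes are binary and linear, and $n\to\infty$ before any other limit is taken.

\begin{enumerate}
\item We remove the exponential factor from \eqref{eq:residual}. For every $\ell$ and every $0<\ve<1/2$,
\[
 \Rate_\ell(\ve)\le\max\{M(2\ve),\ 6\cdot2^\ell\ve^2\}
\]
(theorem \ref{thm:ghw}). For fixed $\ell$ and $\ve\to0$ this is $(4+o(1))M(\ve)$. Since $\Rate_\ell\ge\Rate_1$, a further gain of more than a factor 4 would improve the leading term of the first LP bound for linear codes. At $\ell=\lceil\log\log(1/\ve)\rceil$, the bound is within a factor $O(\log\log(1/\ve))$ of the GV bound.

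\item We prove a sharp converse to the GV bound for the deficiency. Every code of rate $R$ has an $\ell$-dimensional subcode with $\Delta\ge(1-o(1))\ell R$, provided that $\ell/\log\log(4/R)\to\infty$ (theorem \ref{thm:entropy}). The dimension needed is exponentially smaller than in the elementary argument. Extending the result to $\ell\le\log\log(1/R)$, even with a constant-factor loss, would improve the first LP bound for balanced linear codes by an unbounded factor.

\item We control all the operators $A^u$ at once. At every rate, $d_\ell$ obeys the first LP bound for an alphabet of size $2^\ell$. Moreover, a subcode that witnesses this can be chosen so that each of its words satisfies the corresponding weight bound (theorem \ref{thm:all}).
\end{enumerate}

The first two results share one idea. Above the LP bound, light words not only exist but form a fairly dense subset of the code. In a linear code, a dense set contains affine subspaces, so $j$ extra dimensions yield $2^j$ light words. The recursion behind \eqref{eq:residual} gains only a factor $2^{j/2}$ from them.

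\subsection{Outline of the Paper}

Section \ref{sec:prelim} fixes notation and recalls the known facts that we use. Sections \ref{sec:ghw}, \ref{sec:entropy} and \ref{sec:all} present the three results in turn. Section \ref{sec:disc} describes what remains open. All proofs are in appendix \ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

The {\em bias} of $x\in\cube n$ is $b(x)\coloneqq1-2|x|/n$, where $|x|$ is the Hamming weight. A code is {\em $\ve$-balanced} if $|b(x)|\le\ve$ for all its nonzero words. The {\em density} of a subset $B$ of a code $C$ is $|B|/|C|$. A {\em layer} of $C$ is the set of its words of one given nonzero weight.

For $g:\cube n\to\R$ let $\widehat g(y)=2^{-n}\sum_xg(x)\chi_y(x)$, where $\chi_y(x)=(-1)^{x\cdot y}$. If $\widehat g\ge0$, then expanding $g$ in characters gives Delsarte's inequality
\begin{equation}\label{eq:delsarte}
 \sum_{x,y\in B}g(x+y)\ge\widehat g(0)|B|^2\qquad\text{for every }B\subset\cube n.
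\end{equation}

\subsection{Subcodes}

Let $V$ be a subspace of dimension $j$, and let $Z(V)$ be the set of coordinates on which all its words vanish. For every $x\in\cube n$,
\begin{equation}\label{eq:coset}
 \sum_{v\in V}b(x+v)=\frac{2^j}n\sum_{i\in Z(V)}(-1)^{x_i}.
\end{equation}
The {\em total bias} of $V$ is $T(V)\coloneqq\sum_{0\ne v\in V}b(v)=2^j|Z(V)|/n-1$. If $x\notin V$, then \eqref{eq:coset} equals $T(V+\spn x)-T(V)$. The condition in the definition of $\Rate_\ell(\ve)$ is equivalent to
\begin{equation}\label{eq:theta}
 T(V)\le\theta\coloneqq(2^\ell-1)\ve\qquad\text{for every $\ell$-dimensional }V\subset C.
\end{equation}
In particular $\Rate_\ell(\ve)\ge\Rate_1(\ve)$.

The deficiency $\Delta(V)$ is non-negative and does not depend on the generator matrix. For $x\ne0$ we have $\Delta(\spn x)=I(b(x))$, where $I(b)\coloneqq1-H((1-b)/2)$. The power series of $I$ gives
\begin{equation}\label{eq:I}
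 \frac{b^2}{2\ln2}\le I(b)\le\frac{b^2(1+b^2)}{2\ln2}.
\end{equation}
For $x\notin V$ put $\Delta(x\mid V)\coloneqq\Delta(V+\spn x)-\Delta(V)$. This is $1$ minus the entropy of a random coordinate of $x$, conditioned on the column of $V$ at that coordinate. If $x_1,\dots,x_m$ are independent modulo $V$, subadditivity of entropy gives
\begin{equation}\label{eq:super}
 \Delta(V+\spn{x_1,\dots,x_m})\ge\sum_{a=1}^m\Delta(x_a\mid V).
\end{equation}

\subsection{Random Codes}

The following forms of the GV bound are standard.

\begin{proposition}\label{prop:gv}\hfill
\begin{enumerate}
\item If $2^\ell\le1/\ve$, then $\Rate_\ell(\ve)\ge2^\ell\ve^2/(12\ell)$.
\item For every $\ell$ and $0<R<1$ there are linear codes of rate at least $R$ whose $\ell$-dimensional subcodes all satisfy $\Delta\le\ell R+o(1)$, as $n\to\infty$.
\end{enumerate}
\end{proposition}

\subsection{The First LP Bound}

The Krawtchouk polynomials are given by $\sum_iK_i(x)\zeta^i=(1+\zeta)^{n-|x|}(1-\zeta)^{|x|}$. They are orthogonal on the cube, and $\E K_i^2=\binom ni$. Multiplication by $K_1=nb$ acts on Fourier coefficients as the adjacency matrix $A$ of the cube. Write $\tau(\beta)\coloneqq(1-\sqrt{1-\beta^2})/2$, so that $M(\beta)=H(\tau(\beta))$.

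\begin{fact}[\cite{mrrw,ns09}; see also {\cite[proposition 3]{ll2}}]\label{fact:lambda}
Fix $0<\beta<1$ and $\tau(\beta)<\tau<1/2$. For large $n$ there is a function $\Lambda$ of $|x|$ with $\E\Lambda^2=1$, such that $\widehat\Lambda$ is non-negative, vanishes at weights above $\tau n$, and satisfies $A\widehat\Lambda\ge(\beta n+1)\widehat\Lambda$.
\end{fact}

Here $\widehat\Lambda$ is the Perron vector of the Hamming ball of radius $\tau n$, whose eigenvalue is $(2\sqrt{\tau(1-\tau)}+o(1))n$.

\section{Generalized Weights}\label{sec:ghw}

We find a subcode of large total bias in two steps.
\begin{enumerate}[label=(\Roman*)]
\item Find a dense layer $L$ of light words.
\item Find a coset $x+V\subset L$, taking care that $T(V)\ge0$.
\end{enumerate}
Half of the words of $V+\spn x$ then lie in $L$, and the other half do not cancel their bias.

\medskip\noindent\textbf{Step (I).}
Kalai and Linial \cite{kl} showed that dual solutions to Delsarte's LP bound the distance distribution from below, and \cite{abl} applies this idea to generalized weights. We use the following version.

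\begin{proposition}\label{prop:pairs}
Fix $0<\beta<1$ and $\tau(\beta)<\tau<1/2$, and let $n$ be large. If $B\subset\cube n$ and $|B|\ge2n2^{nH(\tau)}$, then for some $\beta<b<1$ the fraction of pairs $(x,y)\in B^2$ with $b(x+y)=b$ is at least
\[
 \frac1{2n^3}\exp\big(-n(2\sqrt\tau\,b+\tau)\big).
\]
\end{proposition}

We cannot choose $b$. However, the exponent is only linear in $b$, and a larger bias needs proportionally fewer words to reach a given total. Note also that for $b=O(\beta)$ and $\tau=O(\beta^2)$ the exponent is $O(\beta^2n)$, while $\log|B|$ has order at least $\beta^2\log(1/\beta)n$. This leaves room to square the density many times.

\medskip\noindent\textbf{Step (II).}
We grow $V$ one vector at a time, as in Szemer\'edi's cube lemma \cite{sz}, with an added sign condition.

\begin{proposition}\label{prop:step}
Let $V$ be a subcode of $C$, and let $B\subset C$ have density $\alpha$ and size at least $4n|V|$. Then there is $v\in C\setminus V$ such that $T(V+\spn v)\ge T(V)$ and $B\cap(B+v)$ has density at least $\alpha^2/(4n)$.
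\end{proposition}

Taking $B=C$ shows that, in a long code of positive rate, \eqref{eq:theta} implies $T(V)\le\theta$ for all subcodes of dimension {\em at most} $\ell$.

The two steps give the first part of the next theorem. For the second part, proposition \ref{prop:pairs} is used to choose each $v$ as well.

\begin{theorem}\label{thm:ghw}\hfill
\begin{enumerate}
\item For every $\ell\ge1$ and $0<\ve<1/2$,
\[
 \Rate_\ell(\ve)\le\max\{M(2\ve),\ 6\cdot2^\ell\ve^2\}.
\]
\item For fixed $\ell$ and $\ve\to0$,
\[
 \Rate_\ell(\ve)\le(c_\ell^2+o(1))M(\ve),\qquad
 c_\ell\coloneqq\frac{2^\ell-1}{2^{\ell-1}+\sum_{j=0}^{\ell-2}2^{j/2}}<2.
\]
\end{enumerate}
\end{theorem}

We have $c_1=c_2=1$, which recovers the known cases. Next come $c_3^2<1.2$ and $c_4^2<1.5$. Together with proposition \ref{prop:gv}, the first part gives the following.

\begin{corollary}\label{cor:gap}
If $\ve$ is small enough and $\log(1/\ve)\le2^\ell\le1/\ve$, then
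\[
 \frac{2^\ell\ve^2}{12\ell}\le\Rate_\ell(\ve)\le6\cdot2^\ell\ve^2.
\]
\end{corollary}

\section{Column Entropy}\label{sec:entropy}

A code of rate at least $R$ has an $\ell$-dimensional subcode $W$ that vanishes on $\lceil Rn\rceil-\ell$ prescribed coordinates. For this subcode,
\begin{equation}\label{eq:singleton}
 \Delta(W)\ge\ell R-H(R)-o(1)\ge R\big(\ell-\log(e/R)\big)-o(1).
\end{equation}
This is the elementary argument mentioned in the introduction. We replace the logarithm by a double logarithm.

\begin{theorem}\label{thm:entropy}
For every $0<\gamma<1$ there is a constant $K$ with the following property. For every $0<R<1$ and $\ell\ge1$, every sufficiently long linear code of rate at least $R$ has an $\ell$-dimensional subcode $W$ with
\[
 \Delta(W)\ge(1-\gamma)\,R\,\big(\ell-\log\log(4/R)-K\big).
\]
\end{theorem}

By proposition \ref{prop:gv}, the right-hand side cannot be replaced by any number above $\ell R$.

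The proof finds one subcode $V$, of dimension at most $\log\log(4/R)+K$, such that many codewords have $\Delta(x\mid V)\ge(1-\gamma)R$. In other words, once the columns of $V$ are known, the code is essentially no better balanced than a random code. We follow the two steps of the previous section, but now no constant factor may be lost. So step (I) must give a layer of at least binomial density, and step (II) must allow a number of translates that is not a power of 2.

\begin{proposition}\label{prop:layer}
Fix $0<\tau<1$ and $R>\sigma\coloneqq\tau\log(4/\tau)$. Every long linear code of rate at least $R$ has a layer whose bias $b$ and density $\alpha$ satisfy
\[
 b^2\ge\tau/4-o(1),\qquad\alpha\ge2^{-(\min\{I(b),\sigma\}+o(1))n}.
\]
\end{proposition}

\begin{proposition}\label{prop:translates}
Let $L$ have density $\alpha$ in a linear code $C$. Let $s\ge1$ be an integer with at most $p$ ones in its binary expansion, and assume $(\alpha/2)^s|C|\ge s^2$. Then there is a set $S\subset C$ of size $s$, whose span has dimension at most $\log s+p$, such that $\bigcap_{v\in S}(L+v)$ has density at least $(\alpha/2)^s$.
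\end{proposition}

\begin{remark}
Relative entropy, measured in nats, is at most the $\chi^2$-divergence. By Parseval's identity this gives $\Delta(W)\ln2\le\sum_{0\ne v\in W}b(v)^2$, which is at most $2^\ell\ve^2$ in an $\ve$-balanced code. Suppose that $\Delta(W)=\Omega(\ell R)$ could be guaranteed for some $\ell=\ell(R)$ with $2^\ell/\ell=o(\log(1/R))$, as $R\to0$. Then $\ve$-balanced linear codes would have rate $o(\ve^2\log(1/\ve))$, which is not known.
\end{remark}

\section{Subcodes in Which Every Word is Light}\label{sec:all}

So far only some of the words of the subcode were light. For $0\ne u\in\cube\ell$, the operator of \cite{ll2} acts on functions on $\cube{\ell\times n}$ by
\[
 (A^uf)(Y)=\sum_{i=1}^nf(Y+ue_i^\top).
\]
Its eigenvalue on the character $\chi_X$ is $n\,b(u^\top X)$. To make every word light, we need a matrix $X$ of full rank, with rows in $C$, at which all these eigenvalues are large.

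Let $q=2^\ell$ and $0<\tau<1-1/q$, and define
\[
 H_q(\tau)\coloneqq\frac{H(\tau)+\tau\log(q-1)}{\ell},\qquad
 \lambda_q(\tau)\coloneqq\frac{2\sqrt{(q-1)\tau(1-\tau)}+(q-2)\tau}{q-1}.
\]

\begin{theorem}\label{thm:all}
Fix $\ell$, $\tau$, a rate $R>H_q(\tau)$ and $\gamma>0$. Every sufficiently long linear code of rate at least $R$ has an $\ell$-dimensional subcode all of whose words have bias at least $\lambda_q(\tau)-\gamma$.
\end{theorem}

Since $\lambda_q$ is strictly increasing and $H_q$ is continuous, we get $\Rate_\ell(\lambda_q(\tau))\le H_q(\tau)$. This is the first LP bound for an alphabet of size $q$. It does not follow by viewing $C^\ell$ as a $q$-ary code, because the light words of that code may have low rank.

For fixed $\ell$ and $\ve\to0$, the theorem reaches bias $\ve$ at rate $((2^\ell-1)/\ell+o(1))M(\ve)$. As a bound on $d_\ell$ in this range it is no better than theorem \ref{thm:ghw}, but its conclusion is stronger.

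Here is the construction. Let $P$ be the distribution on $\cube\ell$ that gives mass $1-\tau$ to $0$ and is uniform elsewhere. Let $Y$ be an $\ell\times n$ matrix with independent columns $Y_i\sim P$. For $J\subset[n]$, let $\cube J$ be the space of words supported on $J$, and put $C'=C+\cube J$. Let $s$ be the class of $Y$ in the group $G=\cube{\ell\times n}/(C'^\perp)^\ell$, and let $\pi$ be its law. The characters of $G$ are the $\chi_X$ with $X\in C'^\ell$. By Parseval's identity,
\[
 \nu(X)\coloneqq\frac1{|G|}\Big(\sum_{s\in G}\sqrt{\pi(s)}\,\chi_X(s)\Big)^2
\]
is a probability distribution on $C'^\ell$. It is the error distribution of the pretty good measurement on a pure-state channel, which Alrabiah and Guruswami \cite{ag} use to reprove the first LP bound. Their argument needs only the mean weight and a nonzero error. We need simultaneous bounds on all the weights, and full rank.

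\begin{proposition}\label{prop:light}
For every $\gamma>0$ and large $n$, the set $J$ can be chosen of size $O(\sqrt n)$ so that, with $\nu$-probability at least $3/4$, we have $b(u^\top X)\ge\lambda_q(\tau)-\gamma$ for all $u\ne0$.
\end{proposition}

\begin{proposition}\label{prop:rank}
If $C$ has rate at least $R>H_q(\tau)$ and $|J|=o(n)$, then $\nu(u^\top X\in\cube J)=o(1)$ for every $u\ne0$.
\end{proposition}

\section{Discussion}\label{sec:disc}

At low rates, a logarithmic factor separates the GV bound from the first LP bound. For the deficiency of subcodes, this gap closes once their dimension is well above $\log\log(1/R)$. For the minimum distance it remains open. Our proofs use closure under addition throughout, but they make choices that depend on the code, and we do not claim that they yield dual solutions to the hierarchies.

Two gaps remain for generalized weights. The first is the factor $\ell$ in corollary \ref{cor:gap}. The cube lemma finds a $j$-dimensional coset in a set of density $\alpha$ when $\alpha^{2^{j-1}}|C|$ is large, whereas the first-moment threshold for a random set is $\alpha^{2^j}|C|^{j+1}\approx1$. Closing this gap from above seems to need more information about a layer than its density. The second is the constant $c_\ell$. We do not know whether $\Rate_\ell(\ve)\le(1+o(1))M(\ve)$ for any fixed $\ell\ge3$.

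\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of proposition \ref{prop:gv}]
Take a uniformly random $k\times n$ generator matrix, with $k=\lceil Rn\rceil$. It has full rank with probability $1-o(1)$. There are at most $2^{k\ell}$ tuples of $\ell$ independent messages, and each is encoded to a uniformly random $\ell\times n$ matrix.
\begin{enumerate}
\item Here $2^{\ell-1}\ve\le\theta\le1$. By Chernoff's bound, such a matrix has more than $(1+\theta)n/2^\ell$ zero columns with probability at most $\exp(-\theta^2n/(3\cdot2^\ell))\le\exp(-2^\ell\ve^2n/12)$. Take $R=2^\ell\ve^2/(12\ell)$ and apply the union bound.
\item There are at most $(n+1)^{2^\ell}$ column distributions $Q$, and each occurs with probability at most $2^{-n(\ell-H(Q))}$. Apply the union bound.\qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:pairs}]
Take $\Lambda$ from fact \ref{fact:lambda}, and let $g(x)=n(b(x)-\beta)\Lambda(x)^2$. With $*$ denoting unnormalized convolution,
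\[
 \widehat g=\big((A-\beta n)\widehat\Lambda\big)*\widehat\Lambda\ge\widehat\Lambda*\widehat\Lambda\ge0,\qquad\widehat g(0)\ge1.
\]
By Cauchy--Schwarz, $g(0)\le n|\mathrm{supp}\,\widehat\Lambda|\le n2^{nH(\tau)}\le|B|/2$. Hence \eqref{eq:delsarte} gives
\begin{equation}\label{eq:offdiag}
 \sum_{x\ne y\in B}g(x+y)\ge|B|^2/2.
\end{equation}

We now bound $g$ pointwise. On the circle $|\zeta|=\sqrt\tau$ we have $|1\pm\zeta|^2\le\exp(\pm2\,\mathrm{Re}\,\zeta+\tau)$. Cauchy's estimate for the generating function of the $K_i$ gives
\[
 K_i(x)^2\le\tau^{-i}\exp\big(n(2\sqrt\tau\,|b(x)|+\tau)\big).
\]
For $i\le\tau n$ we have $\binom ni\ge\tau^{-i}$. Since $\Lambda$ is a unit vector in the span of these $K_i$,
\[
 \Lambda(x)^2\le\sum_{i\le\tau n}K_i(x)^2\Big/\binom ni\le n\exp\big(n(2\sqrt\tau\,|b(x)|+\tau)\big).
\]
So $g\le n^2\exp(n(2\sqrt\tau\,b+\tau))$ at bias $b>\beta$, and $g\le0$ at bias $b\le\beta$. At most $n$ values of the bias occur in \eqref{eq:offdiag}, all below 1. One of them contributes at least $|B|^2/(2n)$, and it satisfies the claim.
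\end{proof}

\begin{proof}[Proof of proposition \ref{prop:step}]
Let $x,y$ be independent and uniform in $B$, and let $v=x+y$. The integer $\xi=\sum_{i\in Z(V)}(-1)^{v_i}$ is at most $n$, and
\[
 \E\,\xi=\sum_{i\in Z(V)}\big(\E(-1)^{x_i}\big)^2\ge0.
\]
Therefore $\Pr(\xi\ge0)\ge1/(n+1)\ge1/(2n)$. Also $\Pr(v\in V)\le|V|/|B|\le1/(4n)$. So some $v\in C\setminus V$ with $\xi\ge0$ has probability at least $1/(4n|C|)$. That probability equals $|B\cap(B+v)|/|B|^2$, which gives the density bound. By \eqref{eq:coset}, $\xi\ge0$ means that $T(V+\spn v)\ge T(V)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:ghw}]
In each part we suppose that arbitrarily long codes $C$ of rate at least $R$ satisfy \eqref{eq:theta}, and reach a contradiction. Recall that $T(V)\le\theta$ then holds whenever $\dim V\le\ell$.

\medskip\noindent 1. Let $R>\max\{M(2\ve),6\cdot2^\ell\ve^2\}$, and put $\beta=\theta/2^{\ell-1}<2\ve$. Since $\tau(\beta)\le\beta^2/2$ and $\sqrt2+1/2<2$, we can fix $\tau$ slightly above $\tau(\beta)$ with
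\[
 H(\tau)<R,\qquad2\sqrt\tau+\tau/\beta\le2\beta.
\]
Apply proposition \ref{prop:pairs} to $B=C$. It gives a layer $L$ of bias $b>\beta$ and density $\alpha\ge e^{-2\beta bn}/(2n^3)$. Let $j\ge0$ be the least integer with $2^jb>\theta$. As $b>\beta$, we have $j\le\ell-1$.

Start from $V_0=\{0\}$ and $B_0=L$. For $0\le i<j$, apply proposition \ref{prop:step} to $V_i$ and $B_i$, and set
\begin{equation}\label{eq:grow}
 V_{i+1}=V_i+\spn v,\qquad B_{i+1}=B_i\cap(B_i+v).
\end{equation}
By induction, $B_i\subset L$ is a union of cosets of $V_i$, it has density at least $(\alpha/4n)^{2^i}$, and $T(V_i)\ge0$. We must check the size condition of the proposition. For $i<j$ we have $2^ib\le\theta$, so
\[
 \frac1n\log|B_i|\ge R-\frac{2\beta\theta}{\ln2}-o(1)\ge R-\frac{4\cdot2^\ell\ve^2}{\ln2}-o(1).
\]
Since $4/\ln2<6$, the set $B_i$ is exponentially large, and the condition holds.

The set $B_j$ has positive density, so we may pick $x\in B_j$. Then $x+V_j\subset L$, and $x\notin V_j$ because $0\notin L$. The subcode $V_j+\spn x$ has dimension at most $\ell$ and total bias $T(V_j)+2^jb>\theta$, a contradiction.

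\medskip\noindent 2. Put $\beta=c_\ell\ve$, fix $\kappa>0$, and let $R=(1+\kappa)M(\beta)$. We take $\ve$ small in terms of $\ell$ and $\kappa$, and then $n$ large. Constants in $O(\cdot)$ depend only on $\ell$. Put $\beta_j=2^{j/2}\beta$ and $\tau_j=(1+\ve)\tau(\beta_j)$. As $\ve\to0$,
\begin{equation}\label{eq:asymp}
 \theta=O(\ve),\qquad\tau_j=O(\ve^2),\qquad H(\tau_j)=(2^j+o(1))M(\beta),\qquad\ve^2=o(M(\beta)).
\end{equation}
Proposition \ref{prop:pairs}, applied to $C$ with $\beta_0$ and $\tau_0$, gives a layer $L$ whose bias exceeds $\beta$. This bias is at most $\theta$, so $L$ has density at least $2^{-O(\ve^2)n}$.

We again use \eqref{eq:grow}, starting from $V_0=\{0\}$ and $B_0=L$. Let $j\le\ell-2$. Suppose that $T(V_j)\ge0$, and that $B_j\subset L$ is a union of cosets of $V_j$ of density at least $2^{-O(\ve^2)n}$. Write $\bar v$ for the restriction of $v$ to $Z(V_j)$. It is a word of length $n_j=(1+T(V_j))2^{-j}n$, and we measure its bias relative to that length. For $v\in C\setminus V_j$, \eqref{eq:coset} gives
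\begin{equation}\label{eq:gain}
 T(V_j+\spn v)-T(V_j)=(1+T(V_j))\,b(\bar v).
\end{equation}
Thus $b(\bar v)\le\theta<1$. In particular the kernel of the restriction on $C$ is $V_j$, and $B_j$ maps $2^j$-to-one onto its image.

This image has size at least $2^{(R-O(\ve^2))n}$, which exceeds $2n_j2^{n_jH(\tau_j)}$ by \eqref{eq:asymp}. Apply proposition \ref{prop:pairs} to it, with $\beta_j$ and $\tau_j$. We obtain a bias $b\in(\beta_j,\theta]$ such that $b(\bar x+\bar y)=b$ for at least a $2^{-O(\ve^2)n}$ fraction of the pairs $(x,y)\in B_j^2$. Let $v$ be the most frequent sum $x+y$ among these pairs. Then $v\notin V_j$, and $B_j\cap(B_j+v)$ has density at least $2^{-O(\ve^2)n}$. By \eqref{eq:gain}, $T(V_{j+1})\ge T(V_j)+\beta_j$.

Finally pick $x\in B_{\ell-1}$. As before $x\notin V_{\ell-1}$, and
\[
 T(V_{\ell-1}+\spn x)>\sum_{j=0}^{\ell-2}2^{j/2}\beta+2^{\ell-1}\beta=\theta,
\]
a contradiction. Since $\kappa$ is arbitrary and $M(\beta)=(c_\ell^2+o(1))M(\ve)$, the claim follows.
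\end{proof}

\begin{proof}[Proof of corollary \ref{cor:gap}]
The lower bound is proposition \ref{prop:gv}. For the upper bound, note that $M(2\ve)=(2+o(1))\ve^2\log(1/\ve)\le6\cdot2^\ell\ve^2$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:layer}]
Let $t=\lfloor\tau n\rfloor$, and let $\mu$ be the mean of $b(x)^{2t}$ over the cube. Expand the power and keep the terms in which $t$ distinct coordinates appear twice each. This gives
\[
 \mu\ge n^{-2t}\binom nt\frac{(2t)!}{2^t}\ge\Big(\frac{2t}{e^2n}\Big)^t\ge\Big(\frac t{4n}\Big)^t=2^{-(\sigma+o(1))n}.
\]
The function $b(x)^{2t}$ has non-negative Fourier coefficients, so by \eqref{eq:delsarte} its mean over $C$ is at least $\mu$. The zero word contributes $1/|C|\le\mu/2$. Hence some layer, of weight $w$, bias $b$ and density $\alpha$, satisfies
\[
 \alpha\,b^{2t}\ge\mu/(2n).
\]
Using $\alpha\le1$ we get $b^2\ge\tau/4-o(1)$. Using $|b|\le1$ we get $\alpha\ge2^{-(\sigma+o(1))n}$. Using $\mu\ge b^{2t}2^{-n}\binom nw$ we get $\alpha\ge2^{-(I(b)+o(1))n}$.
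\end{proof}

\begin{proof}[Proof of proposition \ref{prop:translates}]
Write $L_S=\bigcap_{v\in S}(L+v)$, and call $S$ {\em good} if $L_S$ has density at least $2(\alpha/2)^{|S|}$. The set $\{0\}$ is good.

Let $S,S'$ be good with $|S|+|S'|\le s$, and let $a,a'$ be the densities of $L_S,L_{S'}$. For uniform $v\in C$, the mean density of $L_S\cap(L_{S'}+v)$ is $aa'$. There are at most $s^2$ vectors $v$ for which $S$ meets $S'+v$. They contribute at most $s^2/|C|\le(\alpha/2)^s\le aa'/2$ to this mean. So for some $v$ the union $S\cup(S'+v)$ is disjoint and good.

Taking $S'=S$ doubles the size, and taking $S'=\{0\}$ adds one to it. Either operation raises the dimension of the span by at most one. Following the binary expansion of $s$, we reach size $s$ after at most $\log s+p$ operations.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:entropy}]
Let $\eta=\gamma/4$, and let $R_0$ be small in terms of $\eta$. For $R\ge R_0$ the claim follows from \eqref{eq:singleton}, if $K\ge\log(e/R_0)+1$. So assume $R<R_0$.

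If $C$ has $\ell$ independent words with $I(b(x))\ge R$, we are done by \eqref{eq:super} with $V=\{0\}$. Otherwise replace $C$ by a complement of the span of all such words. Now the rate is at least $R-o(1)$, and by \eqref{eq:I},
\begin{equation}\label{eq:balanced}
 b(x)^2\le2R\qquad\text{for all }0\ne x\in C.
\end{equation}

\emph{The layer.} Define $\tau\in(0,1)$ by $\tau\log(4/\tau)=\eta R$. As $R$ is small, $\tau\ge\eta R/(2\log(1/R))$. Proposition \ref{prop:layer} gives a layer $L$ of bias $b$ and density at least $2^{-(c+o(1))n}$, where $c=\min\{I(b),\eta R\}$. By \eqref{eq:I}, $c\ge\tau/6$ for large $n$.

\emph{The translates.} Let $p=\lceil\log(1/\eta)\rceil+1$. Obtain $s$ from $\lfloor(1-\eta)R/c\rfloor$ by setting all but its $p$ leading binary digits to zero. This loses at most an $\eta$ fraction, so
\[
 (1-3\eta)R\le sc\le(1-\eta)R,\qquad s\le\frac{6R}\tau\le\frac{12}\eta\log\frac1R.
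\]
For large $n$, proposition \ref{prop:translates} applies. It gives a set $S$ of size $s$ for which $B=\bigcap_{v\in S}(L+v)$ has at least $2^{(\eta R-o(1))n}$ elements. The span $V$ of $S$ has dimension $j\le\log\log(4/R)+K$, if $K\ge\log(12/\eta)+p$. If $\ell\le j$, the claimed bound is non-positive and there is nothing to prove. Otherwise $B$ contains $\ell-j$ words that are independent modulo $V$.

\emph{The deficiency.} Let $x$ be one of these words, and let $i$ be a uniform coordinate. Let $f$ be the conditional expectation of $(-1)^{x_i}$ given the column of $V$ at $i$, so that $\Delta(x\mid V)=\E\,I(f)$. The variable $h=\sum_{v\in S}(-1)^{v_i}$ is determined by that column. Using $x\in B$ and \eqref{eq:balanced},
\[
 \E[fh]=\sum_{v\in S}b(x+v)=sb,\qquad\E h^2=\sum_{v,v'\in S}b(v+v')\le s\big(1+s\sqrt{2R}\big).
\]
By Cauchy--Schwarz, \eqref{eq:I} and \eqref{eq:balanced},
\[
 \Delta(x\mid V)\ge\frac{\E f^2}{2\ln2}\ge\frac{sb^2}{2\ln2\,(1+s\sqrt{2R})}\ge\frac{sI(b)}{(1+2R)(1+s\sqrt{2R})}.
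\]
By the bound on $s$, the last denominator tends to 1 as $R\to0$. For small $R_0$ we therefore have $\Delta(x\mid V)\ge(1-\eta)sc\ge(1-\gamma)R$. By \eqref{eq:super}, the span of $V$ and the $\ell-j$ words has deficiency at least $(1-\gamma)R(\ell-j)$.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:light}]
Write $\lambda=\lambda_q(\tau)$. For $u\ne0$ let $\rho_u(y)=P(y+u)/P(y)$. Then $\E\rho_u(Y_i)=1$ and $\E\sqrt{\rho_u(Y_i)}=\lambda$. Let $\rho_*\ge1$ be the largest value of any $\rho_u$. Define
\[
 F_u(s)=\frac1n\sum_{i=1}^n\sqrt{\E[\rho_u(Y_i)\mid s]}\ \in[0,\rho_*].
\]
By Jensen's inequality, $F_u(s)\ge\E[\frac1n\sum_i\sqrt{\rho_u(Y_i)}\mid s]$. The right-hand side has mean $\lambda$ and variance at most $1/n$. So with probability $1-o(1)$, all the $F_u(s)$ are at least $\lambda-\gamma/2$. We transfer this to the biases by comparing moments.

Fix a continuous $\phi:[-\rho_*,\rho_*]^{q-1}\to[0,1]$ that equals 1 when all coordinates are at least $\lambda-\gamma/2$, and 0 when some coordinate is at most $\lambda-\gamma$. Fix a polynomial within $1/10$ of $\phi$ on this box, of degree at most $m$, where $m\ge1$.

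We choose $J$ by the pinning argument of \cite{mon,rt}. Let $s_0$ be the class of $Y$ modulo $(C^\perp)^\ell$. Then $s$ carries the same information as $s_0$ together with the columns $Y_j$, $j\in J$. Let $j_1,j_2,\dots$ be independent uniform coordinates, and let $h_a$ be the average over them of $H(Y_{j_{a+1}}\mid s_0,Y_{j_1},\dots,Y_{j_a})$. The sequence $h_a$ is non-increasing and lies in $[0,\ell]$. Hence some $a\le m\sqrt n$ has $h_a-h_{a+m}\le\ell/\sqrt n$.

Let $J=\{j_1,\dots,j_a\}$, and let $i_1,\dots,i_m$ be further independent uniform coordinates. Consider the relative entropy of the law of $(Y_{i_1},\dots,Y_{i_m})$ given $s$, with respect to the product of its marginals. By the chain rule, its mean is $\sum_{c=0}^{m-1}(h_a-h_{a+c})\le m\ell/\sqrt n$. Fix a $J$ for which this bound holds. By Pinsker's inequality, for $r\le m$ and nonzero $u_1,\dots,u_r$,
\begin{equation}\label{eq:pin}
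 \E_{s,i_1,\dots,i_r}\Big|\,\E\Big[\prod_{c=1}^r\rho_{u_c}(Y_{i_c})\,\Big|\,s\Big]-\prod_{c=1}^r\E[\rho_{u_c}(Y_{i_c})\mid s]\,\Big|=o(1).
\end{equation}

With probability $1-o(1)$ the $i_c$ are distinct. In that case, let $D=\sum_cu_ce_{i_c}^\top$. Summing over the matrices in the class $s$ shows that $\pi(s+D)/\pi(s)=\E[\prod_c\rho_{u_c}(Y_{i_c})\mid s]$. By Parseval's identity,
\[
 \E_\nu\prod_{c=1}^r(-1)^{(u_c^\top X)_{i_c}}=\sum_{s\in G}\sqrt{\pi(s)\pi(s+D)}=\E_s\sqrt{\E\Big[\prod_{c=1}^r\rho_{u_c}(Y_{i_c})\,\Big|\,s\Big]}.
\]
Average over the $i_c$, and use \eqref{eq:pin} with $|\sqrt y-\sqrt z|\le\sqrt{|y-z|}$. This gives
\[
 \E_\nu\prod_{c=1}^rb(u_c^\top X)=\E_s\prod_{c=1}^rF_{u_c}(s)+o(1).
\]
So our polynomial has the same mean, up to $o(1)$, at $(b(u^\top X))_u$ and at $(F_u(s))_u$. Therefore $\E_\nu\,\phi((b(u^\top X))_u)\ge1-2/10-o(1)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of proposition \ref{prop:rank}]
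The distribution $\nu$ is invariant under $GL_\ell(\mathbb F_2)$, so assume $u=e_1$. Let $N\subset G$ be the subgroup of classes of matrices whose first row vanishes on $J$ and whose other rows are zero. Then $|N|=|C'|/2^{|J|}\ge2^{(R-o(1))n}$, and $\chi_X$ is trivial on $N$ exactly when $e_1^\top X\in\cube J$. The probability in question is thus $\|\Pi\sqrt\pi\|^2$, where $\Pi$ averages over cosets of $N$ and the norm is the Euclidean norm on $\R^G$.

Let $\bar\pi(s)$ be the mass of the coset $s+N$, and let $\iota=\log(\bar\pi(s)/\pi(s))$. Write $s=(s_1,\dots,s_\ell)$ by rows. The coset determines $s_2,\dots,s_\ell$, and the rows are exchangeable. By the chain rule,
\[
 \E\,\iota\le H(s_1\mid s_2,\dots,s_\ell)\le H(s)/\ell\le H(Y)/\ell=nH_q(\tau).
\]
Changing one column of $Y$ changes $\pi(s)$ and $\bar\pi(s)$ by a factor of at most $\rho_*$ each, where $\rho_*$ is the largest ratio of two values of $P$. By the Efron--Stein inequality, $\iota$ has variance $O(n)$. Fix $R'$ with $H_q(\tau)<R'<R$. Then $\iota\le R'n$ with probability $1-o(1)$.

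Split $\sqrt\pi=\psi_1+\psi_2$, where $\psi_1$ is its restriction to $\{\iota\le R'n\}$. Then $\|\Pi\psi_2\|\le\|\psi_2\|=o(1)$. Each coset of $N$ contains at most $2^{R'n}$ points of the support of $\psi_1$. By Cauchy--Schwarz, $\|\Pi\psi_1\|^2\le2^{R'n}/|N|=o(1)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{thm:all}]
Apply proposition \ref{prop:light} with $\gamma/2$, and then proposition \ref{prop:rank}. They give $X\in C'^\ell$ such that $b(u^\top X)\ge\lambda_q(\tau)-\gamma/2$ and $u^\top X\notin\cube J$ for all $u\ne0$. Change $X$ on the columns in $J$ so that its rows lie in $C$. Every nontrivial combination of the rows is still nonzero outside $J$, so the rows are independent. Each bias changes by at most $2|J|/n=o(1)$.
\end{proof}

\end{document}
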